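# OPTIMALITY OF TRUNCATED-NEWTON MINIMIZATION FOR PRESCRIBED HESSIAN SPECTRA IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of large-scale nonconvex minimization depends on the location of the Hessian eigenvalues. Suppose that $F$ starts within $\Delta$ of its infimum, and that its Hessian is $M$-Lipschitz and has its eigenvalues in a set $S$. A point with gradient norm at most $\varepsilon$ is required. Put $\delta=\frac12(M\varepsilon)^{1/2}$. Assume that $S$ contains $[-\delta,\delta]$ and that $S_+=S\cap[0,\infty)$ is a finite union of compact intervals of length at least $\delta$. If $\Delta M^{1/2}\varepsilon^{-3/2}$ exceeds an absolute constant, then the number of gradients and Hessian-vector products needed, in the worst case over all dimensions, is of exact order

$$\Delta M^{1/2}\varepsilon^{-3/2}/\gamma ,$$

where $\gamma$ is the Green's function of $S_+$ at $-\delta$. The constants are absolute, and in particular do not depend on the number of intervals. The lower bound holds for all randomized methods. The upper bound is attained, in exact arithmetic, by one truncated-Newton method that stores a fixed number of vectors and is given only $M$ and $\varepsilon$.

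We also show that, from starting points close enough to a nondegenerate minimizer and as $\varepsilon\to0$, the same method is optimal in the same sense for every compact set of eigenvalues prescribed at the minimizer.

**Key words.** unconstrained optimization, truncated-Newton algorithm, conjugate-gradient algorithm, oracle complexity, Green's function

## 1. Introduction.

Consider the minimization of a twice continuously differentiable function $F(x)$ of a very large number $n$ of variables, with gradient $g(x)$ and Hessian $G(x)$. A truncated-Newton method (Dembo and Steihaug (1983)) finds its step from an iterate $x^{(k)}$ by applying a few conjugate-gradient iterations to

$$\bar G^{(k)}p=-g^{(k)}, \tag{1}$$

where $\bar G^{(k)}$ is the Hessian or a nearby matrix. Nash (1984) used the Lanczos form of this iteration to deal with indefinite Hessians while storing only a few vectors. A recent development of that approach is given by Ansari-Önnestam, Forsgren and Gill (2026).

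Two themes of Nash's paper lead to the question studied here. The first is that the inner iteration responds to the whole distribution of eigenvalues, so that a preconditioner should aim to cluster them. The second is that the Krylov subspace is abandoned after every step. Nash therefore carried information forward in a quasi-Newton preconditioner, and he judged the result by the total number of gradients and matrix-vector products. Given the location of the eigenvalues, how small can this total be made by any method? How much does a truncated-Newton method lose by restarting?

To make this precise, let an *evaluation* at a pair $(x,v)$ return $F(x)$, $g(x)$ and $G(x)v$. A *method* starts from $x^{(0)}=0$. It chooses each pair, and finally its output, as a measurable function of the earlier answers and a random seed. Arithmetic is exact and norms are Euclidean. For a class $\mathcal F$ of functions, let $N(\mathcal F,\varepsilon)$ be the least $N$ with the following property: in each dimension, some method uses at most $N$ evaluations and, for every $F\in\mathcal F$, returns a point with $\|g\|\le\varepsilon$ with probability at least $\frac12$.

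Let $\mathcal F(S,M,\Delta)$ consist of the functions for which $F(0)-\inf F\le\Delta$, the Hessian is $M$-Lipschitz, and all eigenvalues of $G(x)$ lie in $S$ for every $x$. Throughout the paper,

$$\delta=\tfrac12(M\varepsilon)^{1/2},\qquad K=\Delta M^{1/2}\varepsilon^{-3/2}. \tag{2}$$

We call $S$ *admissible* if it contains $[-\delta,\delta]$ and if $S_+=S\cap[0,\infty)$ is a finite union of compact intervals of length at least $\delta$. Any compact set containing the origin becomes admissible when it is widened by $\delta$. Our main result is that, for admissible $S$ and $K$ above an absolute constant,

$$c\,\frac K\gamma\ \le\ N(\mathcal F(S,M,\Delta),\varepsilon)\ \le\ C\,\frac K\gamma,\qquad \gamma=\Phi_{S_+}(-\delta), \tag{3}$$

where $\Phi_E$ is the Green's function of the complement of $E$ with pole at infinity. Here and below, $c$ and $C$ denote positive absolute constants that may change from line to line. A single truncated-Newton method gives the upper bound for all admissible $S$. On these classes, therefore, knowledge of $S$, randomization, unlimited memory and preconditioners built from earlier evaluations can together save at most a constant factor.

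For quadratic functions, the optimality of Krylov methods is classical (Nemirovsky (1992)), as is the description of their asymptotic rate by a Green's function (Driscoll, Toh and Trefethen (1998)). Less is known for other functions. Goujaud et al. (2021) exploit a spectral gap locally. Oymak (2021) treats two clusters attached to fixed subspaces with weak coupling. Kelner et al. (2021) treat sums of $m$ strongly convex functions on fixed orthogonal subspaces. They use a Green's function for their lower bound, and the ratio of their upper and lower bounds is exponential in $m$. Doikov, Stich and Jaggi (2024) study nonconvex problems with a few large eigenvalues, which is a different kind of information.

For nonconvex functions, the order $K$ is optimal when whole Hessians are available (Nesterov and Polyak (2006), Carmon et al. (2020)). With gradients and products, the standard assumption is $S=[-L,L]$. The bound $\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}$ is then attained up to logarithms by Agarwal et al. (2017) and Carmon et al. (2018), and without logarithms by Li and Lin (2023). Royer, O'Neill and Wright (2020) and Curtis et al. (2021) obtain the exponent $7/4$, up to logarithms, for methods based on (1). Carmon et al. (2021) proved a deterministic lower bound with exponent $12/7$. We understand that this gap has recently been closed, also by chaining quadratic blocks. We have not been able to consult that work, and we claim no priority for the case $S=[-L,L]$ of (3). To our knowledge, the result for general $S$ is new.

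In §2 we bound the length of the inner iteration by $C/\gamma$, whatever the negative eigenvalues may be. The method and the upper bound are given in §3. In §4 we construct a function that forces any method to solve about $K$ linear systems one after another, while its eigenvalues remain inside $S$. In §5 we find the complexity near a nondegenerate minimizer and show that the same method attains it.

## 2. Solving the modified Newton equations.

In this section the superscript $k$ is omitted and $\bar G=G+\delta I$. We write $\mathcal K_j(A,b)$ for the span of $b,Ab,\dots,A^{j-1}b$, with $\mathcal K_0=\{0\}$.

**2.1. The inner iteration.** Starting from $p_0=s_0=0$, $r_0=g$, $d_0=-g$ and $\rho_0=\|g\|$, compute

$$
\begin{aligned}
\alpha_j&=\|r_j\|^2/d_j^T\bar Gd_j, & p_{j+1}&=p_j+\alpha_jd_j,\\
r_{j+1}&=r_j+\alpha_j\bar Gd_j, & d_{j+1}&=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\,d_j,\\
\omega_j&=\rho_j^2/(\rho_j^2+\|r_{j+1}\|^2), & s_{j+1}&=(1-\omega_j)s_j+\omega_jp_{j+1},
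\end{aligned}\tag{4}
$$

and $\rho_{j+1}^2=(1-\omega_j)\rho_j^2$. The first two lines are the method of Hestenes and Stiefel (1952). The rest is minimal-residual smoothing (see Zhou and Walker (1994)), which yields the MINRES iterates of Paige and Saunders (1975).

Suppose that $d_i^T\bar Gd_i>0$ for all $i<j$, and let $\mathcal K_j=\mathcal K_j(\bar G,g)$. The following facts are standard. The matrix $\bar G$ is positive definite on $\mathcal K_j$. The residual $r_j=g+\bar Gp_j$ is orthogonal to $\mathcal K_j$, and $g^Td_j=-\|r_j\|^2$. The norms $\|p_0\|,\dots,\|p_j\|$ increase (Steihaug (1983)).

Every vector of $\mathcal K_j$ is an affine combination of $p_0,\dots,p_j$, whose residuals are mutually orthogonal. The vector $s_j$ is the convex combination with weights proportional to $\|r_i\|^{-2}$. Hence

$$\rho_j=\|g+\bar Gs_j\|=\min_{s\in\mathcal K_j}\|g+\bar Gs\|,\qquad \|s_j\|\le\|p_j\|. \tag{5}$$

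Since $\bar G$ may be singular or indefinite, $\rho_j$ need not become small compared with $\|g\|$. We compare it instead with the length of $p_j$.

**LEMMA 1.** *Let $R$ be a real polynomial of degree $q$ with $R(0)=1$, and suppose that $\lambda(1+\lambda)^2R(\lambda)^2\le4$ for every eigenvalue $\lambda$ of $\bar G/\delta$. If $j\ge2q+2$ and $d_i^T\bar Gd_i>0$ for all $i<j$, then $\rho_j\le\delta\|p_j\|$.*

*Proof.* Put $B=\bar G/\delta$, $y=R(B)g$ and $z=R(B)y$. Both $z$ and $(I-B)z$ lie in $\mathcal K_j$, where $B$ is positive definite. Therefore

$$4\|Bz\|^2=z^TB(I+B)^2z-z^TB(I-B)^2z\le z^TB(I+B)^2z\le4\|y\|^2 .$$

Since $r_j^Tz=0$,

$$\|y\|^2=g^Tz=-\delta\,p_j^TBz\le\delta\|p_j\|\,\|y\| .$$

Finally, $\rho_j\le\|y\|$ by (5). □

Negative eigenvalues satisfy the hypothesis automatically. This is why only $S_+$ appears in (3).

**2.2. An estimate for the Green's function.** Let $E$ be a finite union of nondegenerate compact intervals, with equilibrium measure $\mu$ and logarithmic capacity $\operatorname{cap}E$. We use the following standard facts (see Ransford (1995)). The function

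$$\Phi_E(z)=\int\log|z-t|\,d\mu(t)-\log\operatorname{cap}E \tag{6}$$

is continuous and subharmonic in the complex plane. It is zero on $E$, and positive and harmonic elsewhere. It decreases when $E$ is enlarged, and is unchanged when one affine map is applied to both $E$ and $z$. The measure $\mu$ has density $\pi^{-1}\lim_{y\downarrow0}\Phi_E(x+iy)/y$ on $E$. For an interval,

$$\cosh\Phi_{[a,b]}(z)=\frac{|z-a|+|z-b|}{b-a}. \tag{7}$$

A function that is subharmonic and bounded above outside $E$ is bounded by its upper limits on $E$. In particular, a polynomial of degree at most $q$ satisfies the Bernstein–Walsh inequality

$$|R(z)|\le\exp(q\Phi_E(z))\max_E|R| . \tag{8}$$

The next lemma is used for both bounds in (3). It involves only one interval of $E$, which is the reason that our constants do not depend on the number of intervals.

**LEMMA 2.** *Let $E\subset[1,\infty)$, and let $x$ belong to an interval $T\subset E$ of length $h\le1$. If $|z-x|\le h/(64x)$, then $\Phi_E(z)\le\frac12\Phi_E(0)$.*

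*Proof.* Write $\Phi=\Phi_E$. By (6), $\Phi(w)\le\Phi(-|w|)$ for every complex $w$. The function $\zeta\mapsto\Phi(1-\zeta^2)$ is positive and harmonic for $\operatorname{Re}\zeta>0$. By Harnack's inequality, its value at a real $\zeta\ge1$ is at most $\zeta$ times its value at $1$. Thus

$$\Phi(w)\le(1+|w|)^{1/2}\,\Phi(0).$$

On the ellipse $\Phi_T(w)=1$ we have $1+|w|\le1+x+\frac h2(1+\cosh1)\le4x$. Since $\Phi$ is subharmonic and vanishes on $T$, the maximum principle gives $\Phi\le2x^{1/2}\Phi(0)\,\Phi_T$ inside this ellipse. By (7), $\cosh\Phi_T(z)\le1+2|z-x|/h$, so

$$\Phi_T(z)\le2(|z-x|/h)^{1/2}\le\tfrac14x^{-1/2}.$$

Hence $z$ is inside the ellipse, and the result follows. □

**2.3. Residual polynomials.** We obtain polynomials by placing zeros at the quantiles of a measure, a familiar device in approximation theory (see Totik (1994)).

**LEMMA 3.** *Let $E\subset[1,\infty)$ be a finite union of compact intervals of length at least $h$, where $0<h\le1$, and let $\gamma=\Phi_E(0)$. There are polynomials $R$, with $R(0)=1$ and all zeros in $[1,\infty)$, as follows.*

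(a) *For each real $q>0$ there is one of degree at most $q$ with $|R(x)|\le65h^{-1}x^2\exp(-q\gamma/2)$ on $E$.*

(b) *If $h=1$ and $[1,2]\subset E$, there is one of degree at most $C/\gamma$ with $|R(x)|\le x^{-2}$ on $E$.*

*Proof.* Let $\nu$ be a finite positive measure on $E$ without atoms. For each positive integer $i\le\nu(E)$, let $t_i$ be the first point with $\nu([1,t_i])=i$. Set $R(z)=\prod_i(1-z/t_i)$. The discrepancy $D(t)=\nu([1,t])-\#\{i:t_i\le t\}$ lies in $[0,1)$.

Fix $x\in E$ and put

$$y=h/(64x),\qquad z=x+iy,\qquad \psi(t)=\log|1-z/t|.$$

The quantity $|1-z/t|^2$ is a convex quadratic in $1/t$ with minimum $y^2/|z|^2$. Thus $\psi$ first decreases and then increases to $0$, and its total increase is at most $\log(|z|/y)\le\log(65x^2/h)$. Integration by parts gives

$$\log|R(z)|-\int\psi\,d\nu=\int_1^\infty D(t)\psi'(t)\,dt\le\log(65x^2/h).$$

The zeros of $R$ are real, so $|R(x)|\le|R(z)|$. Consequently

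$$|R(x)|\le65h^{-1}x^2\exp\Big(\int\psi\,d\nu\Big). \tag{9}$$

By (6) and Lemma 2, $\int\psi\,d\mu=\Phi_E(z)-\gamma\le-\gamma/2$. The choice $\nu=q\mu$ proves (a).

For (b), let $1\le t\le2$ and $0<s\le1$. Harnack's inequality, first in the upper half-plane and then in the complement of $[1,\infty)$, gives $\Phi_E(t+is)/s\ge\Phi_E(t+i)\ge c\gamma$. Hence

$$\mu([1,2])\ge c\gamma . \tag{10}$$

Let $\mu_0$ be the restriction of $\mu$ to $[1,2]$, normalized to have mass one. By (10), the measure $\nu=q\mu-4\mu_0$ is positive once $q\gamma\ge C$. For $1\le t\le2$ we have $|1-z/t|\ge\frac12\max\{y,x-2\}\ge cx$. Therefore (9) yields

$$|R(x)|\le Cx^{-2}\exp(-q\gamma/2).$$

Taking $q\gamma$ to be a sufficiently large absolute constant proves (b). □

## 3. A truncated-Newton method.

Let $\ell=\delta/M$, so that $M\ell^2=\varepsilon/4$. In place of Nash's modification of the Lanczos matrix, the method uses a fixed shift of order $\varepsilon^{1/2}$, as do Royer, O'Neill and Wright (2020).

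**ALGORITHM T** (truncated-Newton method). Let $x$ be the current iterate, with gradient $g$ and Hessian $G$.

T1. (test the gradient). If $\|g\|\le\varepsilon$, return $x$.

T2. (inner iteration). For $j=0,1,\dots$, proceed as follows. If

$$\rho_j\le M\max\{\ell,\|p_j\|\}^2, \tag{11}$$

set $p=p_j$ and go to T3. Otherwise form $\bar Gd_j$. If $d_j^T\bar Gd_j\le0$, set $p=d_j$ and go to T4. Otherwise perform the step (4).

T3. (test the step). If $\|p\|\le\ell$, return $x+s_j$.

T4. (update). Replace $x$ by whichever of $x+s_j$ and $x+\ell p/\|p\|$ has the smaller value of $F$, and go to T1.

The algorithm is deterministic and stores a fixed number of vectors. It uses neither $S$, nor $\Delta$, nor a bound on $\|G\|$.

**THEOREM 1.** *Let $S$ be admissible, let $\gamma=\Phi_{S_+}(-\delta)$, and let $F\in\mathcal F(S,M,\Delta)$. Algorithm T returns a point with $\|g\|\le\varepsilon$ after at most $C(K+1)/\gamma$ evaluations.*

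*Proof.* Apply Lemma 3(b) to $E=1+S_+/\delta$, for which $\Phi_E(0)=\gamma$. The resulting polynomial has degree $q\le C/\gamma$ and satisfies $0\le R\le1$ on $[0,1]$. Every eigenvalue of $\bar G/\delta$ lies in $(-\infty,1]\cup E$, so Lemma 1 applies. Its conclusion $\rho_j\le M\ell\|p_j\|$ implies (11). Thus T2 forms at most $2q+2$ products.

Whenever (11) holds, (5) and the Lipschitz condition give

$$\|g(x+s_j)\|\le\rho_j+\delta\|s_j\|+\tfrac12M\|s_j\|^2\le\tfrac52M\max\{\ell,\|p_j\|\}^2. \tag{12}$$

A point returned at T3 therefore has gradient norm at most $5\varepsilon/8$.

At T4, let $v=\ell p/\|p\|$. We claim that $g^Tv+\frac12v^T\bar Gv\le0$. If $p=d_j$, both terms are nonpositive. If $p=p_j$, then $v=\alpha p_j$ with $0<\alpha<1$, and the expression equals $(\frac12\alpha^2-\alpha)p_j^T\bar Gp_j$. It follows that

$$F(x+v)-F(x)\le-\tfrac12\delta\ell^2+\tfrac16M\ell^3=-\frac{\varepsilon^{3/2}}{24M^{1/2}} .$$

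So T4 is executed at most $24K$ times, at two evaluations each, and T2 at most $24K+1$ times. Since $\gamma\le\operatorname{arccosh}3$ by (7), the total is at most $C(K+1)/\gamma$. □

The proof uses the eigenvalues only at the iterates. The lower bound will hold even though they are confined to $S$ everywhere.

## 4. Lower bounds.

We first reduce arbitrary methods to a statement about nested subspaces. We then construct one hard linear system and link many copies of it.

**4.1. Reduction to subspaces.** Identify $\mathbb R^n$ with the $m\times D$ matrices under the Frobenius norm, and let $e$ be the first unit vector of $\mathbb R^D$. Given subspaces $V_0\subset\dots\subset V_N$ of $\mathbb R^m$ and a subspace $Y$ of $\mathbb R^D$, define

$$\mathcal V_t=\{ve^T+Z:\ v\in V_t,\ \text{every row of }Z\text{ lies in }Y\}.$$

Note that

$$X\in\mathcal V_t\ \text{ and }\ u\perp V_t\quad\Longrightarrow\quad X^Tu\in Y. \tag{13}$$

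We call $Y$ *$\theta$-small* if the projection of $e$ on $Y$ has norm at most $\theta$.

The following lemma adapts the random-rotation argument of Woodworth and Srebro (2017) and Carmon et al. (2020). It is also related to the reduction to block Krylov methods of Chewi et al. (2023).

**LEMMA 4.** *Let $0<\theta<1$ and $D\ge4m(2N+1)/\theta^2$. Suppose that, for every $\theta$-small $Y$, the function $F$ has the following properties.*

(i) *If $t<N$ and $X,X'\in\mathcal V_t$, then $g(X)$ and $G(X)X'$ lie in $\mathcal V_{t+1}$.*

(ii) *$\|g(X)\|>\varepsilon$ for every $X\in\mathcal V_N$.*

*Then, for any method using at most $N$ evaluations, there is an orthogonal map $U$ of $\mathbb R^n$ such that the method succeeds on $x\mapsto F(Ux)$ with probability at most $\frac14$.*

*Proof.* Fix the seed of the method and draw $U$ uniformly. Let $\mathcal L$ be the span of all vectors submitted or returned so far, and regard the restriction of $U$ to $\mathcal L$ as exposed.

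Each new exposure evaluates $U$ or $U^T$ at a vector determined by the earlier ones. Indeed, a submitted pair $(x,v)$ is a function of earlier answers. Once $Ux$ and $Uv$ are exposed, the function value is determined, and the returned vectors are the images under $U^T$ of $g(Ux)$ and $G(Ux)Uv$. By induction, $U$ is at all times conditionally uniform among the orthogonal maps with the exposed restriction.

Suppose a submitted vector $x$ has a nonzero component orthogonal to $\mathcal L$. The image of this component has a uniformly distributed direction in $(U\mathcal L)^\perp$. We may generate that direction by projecting a fresh standard Gaussian matrix $Z$, and then $Ux\in U\mathcal L+\operatorname{span}Z$. Counting the output, at most $2N+1$ vectors are submitted.

Draw $Z_1,\dots,Z_{2N+1}$ in advance, and let $Y$ be the span of their rows. The squared projection of $e$ on $Y$ has mean $m(2N+1)/D\le\theta^2/4$. Thus $Y$ is $\theta$-small with probability at least $\frac34$.

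Each $Z_i$ lies in $\mathcal V_0$. When $Y$ is $\theta$-small, (i) therefore shows inductively that $U\mathcal L\subset\mathcal V_t$ after $t$ evaluations. The image of the output lies in $\mathcal V_N$, and the method fails by (ii). Averaging over the seed and then fixing $U$ completes the proof. □

In both applications, $\mathbb R^m$ is a direct sum of $J$ blocks. Block $j$ carries a matrix $A_j$, a vector $b_j$ and an integer $q_j\ge0$. We take $V_0,\dots,V_N$ to be the spaces

$$V_{j,i}=(\text{blocks }1,\dots,j-1)\oplus\mathcal K_i(A_j,b_j),\qquad 1\le j\le J,\quad 0\le i\le q_j, \tag{14}$$

in lexicographic order. The successor of $V_{j,i}$ contains $b_j$. It also contains $BV_{j,i}$ for every block-diagonal $B$ whose $j$th block is $A_j$.

If Lemma 4 applies to a member of a rotation-invariant class, then the complexity of that class is at least $N+1=\sum_j(q_j+1)$.

**4.2. A hard linear system.** The next lemma is a form of the duality for best uniform approximation (Rivlin and Shapiro (1961)).

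**LEMMA 5.** *Let $E\subset(0,\infty)$ be compact and infinite, let $q,k\ge0$ be integers, and put*

$$\beta=\min\Big\{\max_{\lambda\in E}\lambda^{-k}|R(\lambda)|:\ \deg R\le q,\ R(0)=1\Big\}.$$

*There are a diagonal matrix $A$ of order at most $q+1$, with diagonal entries in $E$, and unit vectors $v,v'$ with $|v_i|=|v_i'|$, such that*

$$v'^TA^{-k}R(A)v=\beta R(0)\qquad\text{whenever }\deg R\le q .$$

*Proof.* On the $(q+1)$-dimensional space of functions $\lambda^{-k}R(\lambda)$, with the maximum norm on $E$, the functional $\beta R(0)$ has norm one. The dual unit ball is the convex hull of the point evaluations and their negatives. Carathéodory's theorem, applied to a boundary point, gives

$$\beta R(0)=\sum_i\nu_i\lambda_i^{-k}R(\lambda_i),\qquad \sum_i|\nu_i|=1,$$

with at most $q+1$ terms. Take $A=\operatorname{diag}(\lambda_i)$, $v_i=|\nu_i|^{1/2}$ and $v_i'=\operatorname{sign}(\nu_i)v_i$. □

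**4.3. A chain of linear systems.** We shall arrange that solving one system reveals the right-hand side of the next, using gate functions like those of Carmon et al. (2020). The gates change the Hessian by a matrix of norm comparable to $\delta$, and could push eigenvalues out of $S$. We control this by coupling only vectors that lie mainly in the lowest part of the spectrum. An eigenvalue $\lambda$ then moves by $O(\delta^2/\lambda)$. By Lemma 2, a margin of this size can be removed from $S$ at the cost of a constant factor.

**THEOREM 2.** *Let $S$ be admissible, let $\gamma=\Phi_{S_+}(-\delta)$, and suppose that $K$ exceeds a sufficiently large absolute constant. Then*

$$N(\mathcal F(S,M,\Delta),\varepsilon)\ge cK/\gamma .$$

*The functions needed have dimension bounded by a polynomial in $K$ and $(\max S)/\delta$.*

*Proof.* Let $0<\tau\le1/256$ be an absolute constant, to be fixed in Step 4. The constants introduced before then do not depend on $\tau$.

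*Step 1: removing a margin.* Put $\Sigma=S_+/\delta$. Form $\Sigma'$ by replacing each component $[\alpha,\alpha']$ of $\Sigma$ by

$$\Big[\alpha+\frac{\tau}{1+\alpha},\ \alpha'-\frac{\tau}{1+\alpha'}\Big].$$

These intervals have length at least $\frac12$. Since $\alpha+\tau/(1+\alpha)$ increases with $\alpha$,

$$\operatorname{dist}(\lambda,\Sigma')\ge\frac{\tau}{1+\lambda}\ge\frac{\tau}{2\lambda}\qquad\text{if }\lambda>1,\ \lambda\notin\Sigma . \tag{15}$$

Every point of $1+\Sigma$ is within $2\tau/x$ of some point $x\in1+\Sigma'$. Apply Lemma 2 to $1+\Sigma'$ with $h=\frac12$. It gives $\Phi_{\Sigma'}\le\gamma'/2$ on $\Sigma$, where $\gamma'=\Phi_{\Sigma'}(-1)$. By the maximum principle, $\Phi_{\Sigma'}-\Phi_\Sigma\le\gamma'/2$ everywhere. Evaluation at $-1$ shows that $\gamma'/2\le\gamma$. Since $0\in\Sigma$, we obtain $\Phi_{\Sigma'}(0)\le\gamma$. Thus the set $E=\Sigma'/\tau$ satisfies

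$$[1,2]\subset E\subset[1,\infty),\qquad \Phi_E(0)\le\gamma .$$

*Step 2: one block.* Apply Lemma 5 to $E$ with $k=3$ and $q=\lfloor1/\gamma\rfloor$. Clearly $\beta\le1$. If $R$ attains the minimum, then

$$\log|R|-q\Phi_E-3\Phi_{[1,2]}$$

is subharmonic and bounded above outside $E$. On $E$ it is at most $\log(8\beta)$, because $\exp\Phi_{[1,2]}(\lambda)\ge\lambda/2$ by (7). At the origin it is at least $-1-3\log6$. Hence $\beta>10^{-4}$.

Put $b=A^{-1}v$ and $u=A^{-1}v'$. Then

$$\|Ab\|=\|Au\|=1,\qquad \|b\|,\|u\|\le1,\qquad u\perp\mathcal K_q(A,b), \tag{16}$$

$$u^TA^{-1}b=\beta,\qquad \beta\le b^TA^{-1}b=u^TA^{-1}u\le1. \tag{17}$$

*Step 3: the function.* Fix three smooth functions of one variable, each constant near $+\infty$ and near $-\infty$:

- $\phi$ is nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$;
- $\psi$ is nonnegative and nondecreasing, with $\psi'=1$ on $[-1,1]$;
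- $\chi$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$.

Take $J$ blocks, each carrying $A$, $b$ and $q$. Let $\mathbf A$ denote left multiplication by $\operatorname{diag}(A,\dots,A)$. For an $m\times D$ matrix $X$, let $x_1,\dots,x_J$ be the blocks of its first column. Put $\xi_0=1$ and $\xi_j=u^Tx_j/\beta$, and define

$$H(X)=\sum_{j=1}^J\phi(\xi_{j-1})\,\psi(b^Tx_j),\qquad f(X)=\tfrac12\langle X,\mathbf AX\rangle-\chi(\|X\|^2/\Lambda^2)\,H(X).$$

Here $\Lambda=C_0J^{1/2}\|A\|$, where $C_0$ is a sufficiently large absolute constant.

Let $W^T$ be the linear map taking $X$ to the $2J$ numbers $u^Tx_j$ and $b^Tx_j$. By (16), both $\|W\|$ and $\|\mathbf AW\|$ are at most $\sqrt2$. Different terms of $H$ depend on disjoint sets of at most two of these numbers. Therefore

$$0\le H\le CJ,\qquad \|\nabla H\|\le CJ^{1/2},\qquad \nabla^2H=WBW^T\text{ with }\|B\|\le C,\qquad \|\nabla^3H\|\le C.$$

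The $i$th derivative of the cutoff factor has norm at most $C\Lambda^{-i}$ for $i\le3$. It follows that

$$f(0)-\inf f\le CJ,\qquad \|\nabla^3f\|\le C. \tag{18}$$

It also follows that $\nabla^2f=\mathbf A+P+P'$, where $P=-\chi\nabla^2H$ and

$$\|P\|\le C,\qquad \|P\mathbf A\|\le C,\qquad \|P'\|\le C\Big(\frac{J^{1/2}}\Lambda+\frac J{\Lambda^2}\Big)\le\frac1{\|A\|}.$$

*Step 4: the eigenvalues.* Let $\nabla^2f\,z=\lambda z$ with $\|z\|=1$. Then $-C\le\lambda\le C\|A\|$ and

$$|\lambda|\,\|Pz\|=\|P(\mathbf A+P+P')z\|\le C .$$

Also $\operatorname{dist}(\lambda,E)\le\|(\mathbf A-\lambda I)z\|\le\|Pz\|+\|P'\|$. So there is an absolute constant $C_1$ such that

$$\lambda\ge-C_1,\qquad |\lambda|\operatorname{dist}(\lambda,E)\le C_1 .$$

Now fix $\tau$ so that $C_1\tau<\frac12$, and put $\lambda'=\tau\lambda$. Then $\lambda'\ge-1$. If $\lambda'>1$, then

$$\operatorname{dist}(\lambda',\Sigma')\le C_1\tau^2/\lambda'<\tau/(2\lambda'),$$

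and (15) forces $\lambda'\in\Sigma$. Since $[-\delta,\delta]\subset S$, every eigenvalue of $\tau\delta\,\nabla^2f$ lies in $S$.

*Step 5: points with small gradient.* We claim that

$$\|\nabla f(X)\|\le\beta/4\quad\Longrightarrow\quad\|X\|<\Lambda\ \text{ and }\ \xi_j\ge\tfrac12\ \text{ for all }j. \tag{19}$$

If $\|X\|\ge\Lambda$, then $\|\nabla f\|\ge\Lambda-CJ^{1/2}>1$. Hence $\|X\|<\Lambda$, where the cutoff equals one. Suppose that $j$ is the first index with $\xi_j<\frac12$. Then $\phi(\xi_{j-1})=1$, and block $j$ of the first column of the gradient gives

$$Ax_j=\kappa b+\kappa'u/\beta+\zeta,\qquad \|\zeta\|\le\beta/4 .$$

Here $\kappa=\psi'(b^Tx_j)\ge0$ and $\kappa'=\phi'(\xi_j)\psi(b^Tx_{j+1})\ge0$, with $\kappa'=0$ if $j=J$. By (16) and (17),

$$\tfrac12>\xi_j\ge\kappa+\kappa'-\tfrac14,\qquad |b^Tx_j|\le\kappa+\kappa'+\tfrac14 .$$

The first relation gives $\kappa+\kappa'<\frac34$. The second then gives $|b^Tx_j|<1$, so that $\kappa=1$. This contradiction proves (19).

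*Step 6: the hypotheses of Lemma 4.* Use the spaces (14) and $\theta=\beta/(16\Lambda)$. Let $Y$ be $\theta$-small, and let $X,X'\in\mathcal V_t$, where $V_t=V_{j,i}$.

If $\|X\|>2\Lambda$, then $f$ coincides near $X$ with its quadratic part. Otherwise, note that a copy of $u$ in any block $j'\ge j$ is orthogonal to $V_t$. By (13),

$$|\xi_{j'}|\le2\Lambda\theta/\beta=\tfrac18\qquad(j'\ge j). \tag{20}$$

Near $X$, the function $H$ therefore depends only on $x_1,\dots,x_{j-1}$ and $b^Tx_j$. For $t<N$, it follows that $\nabla H(X)$ and $\nabla^2H(X)X'$ lie in $\mathcal V_{t+1}$.

In either case $\mathbf AX$ and $\mathbf AX'$ lie in $\mathcal V_{t+1}$. Differentiating the cutoff contributes only multiples of $X$, $X'$ and $\nabla H(X)$. Thus $f$ has property (i). Moreover, (19) and (20) show that $\|\nabla f\|>\beta/4$ on $\mathcal V_N$.

*Step 7: scaling.* Let $F(X)=\tau\delta s^2f(X/s)$, where $s=C_2\delta/M$. By Step 4, the eigenvalues of its Hessian lie in $S$. By (18), the Hessian has Lipschitz constant at most $C\tau M/C_2$. On $\mathcal V_N$ the gradient norm exceeds $\tau\delta s\beta/4=C_2\tau\beta\varepsilon/16$. A large absolute $C_2$ makes the first of these quantities at most $M$ and the second at least $\varepsilon$.

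Finally, $F(0)-\inf F\le C_3J\varepsilon^{3/2}M^{-1/2}$ for an absolute $C_3$. With $J=\lfloor K/C_3\rfloor$ we have $F\in\mathcal F(S,M,\Delta)$, and Lemma 4 gives the lower bound

$$J(q+1)\ge cK/\gamma .$$

The dimension is as stated, because $m\le N+1=J(q+1)$ and both $q$ and $\|A\|$ are at most $C(\max S)/\delta$. □

**COROLLARY 1.** *Under the hypotheses of Theorem 2, (3) holds, and the worst-case cost of Algorithm T on $\mathcal F(S,M,\Delta)$ is within an absolute constant factor of the least possible.*

**4.4. Examples.** In each example $S\supset[-\delta,0]$, the rest of its negative part is arbitrary, and $K$ is as in Theorem 2. We use the identity $\Phi_{P^{-1}(E)}=(\Phi_E\circ P)/\deg P$ for a polynomial $P$.

*Example* 1. If $S_+=[0,L]$ with $L\ge\delta$, then $\cosh\gamma=1+2\delta/L$. The complexity is of order $\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}$. If instead $S_+=[0,a]\cup[L-a,L]$ with $\delta\le a\le L/2$, the polynomial $\lambda(L-\lambda)$ gives

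$$\cosh2\gamma=1+\frac{2\delta(L+\delta)}{a(L-a)}.$$

The complexity is then of order $\Delta a^{1/2}M^{1/4}\varepsilon^{-7/4}$, however large $L$ may be.

*Example* 2. Let $S_+=[0,\delta]\cup[L/2,L]$ with $L\ge8\delta$. Applying (8) to $(\delta-\lambda)(L-\lambda)^k$ with $k=\lceil\log_2(L/\delta)\rceil$ gives $(k+1)\gamma\ge\log2$. Conversely, (6), (7) and (10) give

$$c\gamma\log(L/2\delta)\le\Phi_{S_+}(-L)\le\operatorname{arccosh}7.$$

The complexity is of order $\Delta M^{1/2}\varepsilon^{-3/2}\log(L/\delta)$. No method can remove the logarithm.

*Example* 3. Fix $a\ge4$ and $L\ge\delta$, and let $k$ be the largest integer with $La^{-k}\ge\delta$. Let $P_k$ be the $k$th iterate of $a\lambda(1-\lambda)$, and take $S_+=L\,P_k^{-1}([0,1])$. This is a union of $2^k$ intervals of length at least $La^{-k}$. For $a>4$ it is a Cantor set resolved to the scale $\delta$. We have

$$\gamma=2^{-k}\operatorname{arccosh}(1+2y_k),\qquad y_0=\delta/L,\quad y_{i+1}=ay_i(1+y_i).$$

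From $ay_i\le y_{i+1}\le(1+y_i)^a-1$ we get $1/a\le y_k\le2$. Hence $\gamma$ is of order $(\delta/L)^\alpha$, where $\alpha=\log2/\log a$ and the constants depend on $a$. The complexity grows like $\varepsilon^{-3/2-\alpha/2}$, so every exponent in $(\frac32,\frac74]$ occurs.

## 5. Complexity near a minimizer.

We now prescribe the eigenvalues only at the solution. Let $S\subset(0,\infty)$ be any nonempty compact set, and let $\sigma=\min S$. Let $\mathcal F_{\rm loc}(S,M,r)$ consist of the functions with $M$-Lipschitz Hessian that have a stationary point $x^*$ with $\|x^*\|\le r$ and with all eigenvalues of $G(x^*)$ in $S$.

Away from $x^*$, each eigenvalue can spread into an interval. The effect resembles that of rounding error in the analysis of Greenbaum (1989), except that the intervals shrink as the solution is approached. Define

$$S_t=S+[-t,t],\qquad I(\varepsilon)=\int_\varepsilon^{\sigma/2}\frac{dt}{t\,\Phi_{S_t}(0)} .$$

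**THEOREM 3.** *For every such $S$ and every $M>0$ there is an $r_0>0$ with the following property. If $0<r\le r_0$ and $\varepsilon$ is sufficiently small, depending on $S$, $M$ and $r$, then*

$$\tfrac1{25}\,I(\varepsilon)\le N(\mathcal F_{\rm loc}(S,M,r),\varepsilon)\le37\,I(\varepsilon),$$

*and Algorithm T attains the upper bound.*

*Proof.* In this proof $C'$ denotes constants that depend on $S$ and $M$. Put $w_\varepsilon=\log(1/\varepsilon)$, and let $\Gamma(w)=\Phi_{S_t}(0)$ for $t=\exp(-w)$. Then $\Gamma$ is nondecreasing, and

$$I(\varepsilon)=\int_{\log(2/\sigma)}^{w_\varepsilon}\frac{dw}{\Gamma(w)} .$$

Comparison with $[\sigma-t,\sigma+t]$ gives $\Gamma(w)\le w+\log2\sigma$. In particular, $I(\varepsilon)\to\infty$ as $\varepsilon\to0$.

*Upper bound.* We may assume $\delta\le1$. Consider an iterate $x^{(k)}$ that is not accepted at T1, and suppose that its error $\eta=\|x^{(k)}-x^*\|=\exp(-w_k)$ is small. Since $\varepsilon<\|g\|\le C'\eta$, we have $w_k\le2w_\varepsilon$. The eigenvalues of $G$ lie in $S_t$ with $t=\eta^{1/2}$, so $\bar G$ is positive definite. For $j\ge1$,

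$$\eta/C'\le\|p_1\|\le\|p_j\|\le\|\bar G^{-1}g\|\le C'\eta .$$

Apply Lemma 3(a) to $2S_t/\sigma$ with $q=4w_k/\Gamma(w_k/2)\ge4$. After rescaling, we obtain a polynomial with positive zeros, $R(0)=1$, and $|R|\le C'\eta^{3/2}$ on $S_t$. Since $R(-\delta)\ge1$, the polynomial $R(\lambda-\delta)/R(-\delta)$ and (5) show that $\rho_j\le C'\eta^{5/2}$ for $j\ge\deg R$. For small $\eta$ this implies (11) once $j\ge1$. The major iteration therefore costs at most

$$q+2\le\frac{6w_k}{\Gamma(w_k/2)}\le36\int_{w_k/3}^{w_k/2}\frac{dw}{\Gamma(w)} \tag{21}$$

evaluations.

If the algorithm does not stop at T3, then (12) gives $\|g(x+s_j)\|\le C'\eta^2$. Both candidates at T4 lie within $C'\eta$ of $x^*$. In that neighborhood,

$$\tfrac14\sigma\|x-x^*\|^2\le F(x)-F(x^*)\le\|g(x)\|^2/\sigma .$$

Hence the next error is at most $C'\eta^2$. For small $r_0$, it follows inductively that $w_{k+1}\ge\frac32w_k$. The intervals of integration in (21) then do not overlap, and they lie in $[\log(2/\sigma),w_\varepsilon]$. The total cost is at most $1+36I(\varepsilon)$.

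*Lower bound.* Choose $w_1$ large, depending on $S$, $M$ and $r$. Put

$$w_j=7^{j-1}w_1,\qquad \eta_j=\exp(-w_j),\qquad q_j=\lfloor w_j/\Gamma(4w_j)\rfloor,$$

and let $J$ be the last index with $w_J\le w_\varepsilon/3$.

For each $j\le J$, apply Lemma 5 with $E=S_{\eta_j^4}$, $k=0$ and $q=q_j$. By (8), $\beta\ge\eta_j$. Call the resulting matrix $A_j$, and put $z_j=\eta_jv$, $b_j=A_jz_j$ and $u_j=v'$, all placed in block $j$. Then

$$\|z_j\|=\eta_j,\qquad u_j\perp\mathcal K_{q_j}(A_j,b_j),\qquad u_j^Tz_j\ge\eta_j^2 . \tag{22}$$

Let $A_j^0$ be obtained by moving each diagonal entry of $A_j$ to a nearest point of $S$. With $z_{J+1}=0$, define for $1\le j\le J+1$

$$B_j=\operatorname{diag}(A_1^0,\dots,A_{j-1}^0,A_j,\dots,A_J),\qquad X_j=(z_1+\dots+z_j)e^T,$$

$$Q_j(X)=\tfrac12\langle X-X_j,B_j(X-X_j)\rangle .$$

With the cutoff $\chi$ of §4.3, let

$$F(X)=Q_1(X)+\sum_{j=1}^J\chi\big(\|X-X_j\|^2/\eta_j^6\big)\,\big(Q_{j+1}(X)-Q_j(X)\big).$$

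The support of each cutoff lies inside the ball on which the preceding one equals one. Thus $F$ is locally one of the $Q_j$, except on the disjoint shells $\eta_j^3\le\|X-X_j\|\le2\eta_j^3$.

We have $\|B_{j+1}-B_j\|\le\eta_j^4$ and $\|z_{j+1}\|\le\eta_j^7$. On shell $j$, therefore,

$$\|\nabla^i(Q_{j+1}-Q_j)\|\le C'\eta_j^{10-3i}\qquad(i=0,1,2).$$

It follows that $\|\nabla^3F\|\le C'\eta_j$ and $\|\nabla^2F-\nabla^2Q_j\|\le C'\eta_j^4$ there. For large $w_1$, the Hessian of $F$ is $M$-Lipschitz, its eigenvalues are at least $\sigma/2$, and $\|X_J\|\le r$. Near $X_J$ we have $F=Q_{J+1}$. Hence $X_J$ is the minimizer and $F\in\mathcal F_{\rm loc}(S,M,r)$.

Apply Lemma 4 with the spaces (14) and $\theta=\frac12$. Let $X,X'\in\mathcal V_t$, where $V_t=V_{j,i}$. By (13) and (22),

$$\|X-X_j\|\ge\|X^Tu_j-(u_j^Tz_j)e\|\ge\eta_j^2\operatorname{dist}(e,Y)\ge\tfrac12\eta_j^2>2\eta_j^3 .$$

So the terms $j,\dots,J$ of the sum vanish near $X$. Then $g(X)$ and $G(X)X'$ are linear combinations of $X'$, of $X-X_l$ for $l<j$, and of $B_l(X-X_l)$ and $B_lX'$ for $l\le j$. Each of these matrices $B_l$ has $j$th block $A_j$, and property (i) follows.

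On $\mathcal V_N$, strong convexity gives $\|g\|\ge\sigma\eta_J^2/4\ge\sigma\varepsilon^{2/3}/4$. This exceeds $\varepsilon$ when $\varepsilon$ is small, which is property (ii). The complexity is therefore at least

$$\sum_{j=1}^J(q_j+1)\ge\sum_{j=1}^J\frac{w_j}{\Gamma(4w_j)}\ge\frac1{24}\int_{4w_1}^{28w_J}\frac{dw}{\Gamma(w)} .$$

Since $28w_J>w_\varepsilon$ and $I(\varepsilon)\to\infty$, this exceeds $I(\varepsilon)/25$ for small $\varepsilon$. □

The classical local theory (Dembo, Eisenstat and Steihaug (1982)) measures convergence per major iteration. Theorem 3 tells us when superlinear convergence survives if the inner iterations are counted as well.

**COROLLARY 2.** *With $S$, $M$ and $r$ as in Theorem 3, $N(\mathcal F_{\rm loc}(S,M,r),\varepsilon)=o(\log(1/\varepsilon))$ as $\varepsilon\to0$ if and only if $S$ has logarithmic capacity zero.*

*Proof.* By (6), $\Phi_{S_t}(0)=-\log\operatorname{cap}S_t+O(1)$. Also $\operatorname{cap}S_t$ decreases to $\operatorname{cap}S$ as $t\downarrow0$. Thus $\Gamma(w)\to\infty$ exactly when $\operatorname{cap}S=0$. □

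## 6. Conclusions.

For every admissible set of eigenvalues, the worst-case cost of finding a nearly stationary point is, up to absolute constants, the number $K$ of Newton steps multiplied by the cost $1/\gamma$ of one shifted linear system. A truncated-Newton method attains this cost although it discards its Krylov subspace at every step. Negative eigenvalues below $-\delta$ do not change the order of the cost. The same method is optimal up to an absolute constant near a nondegenerate minimizer, as $\varepsilon\to0$.

A fixed preconditioner is a linear change of variables, so these results apply to the preconditioned Hessian, with $M$ and $\varepsilon$ measured in the new variables. The value $\gamma$ then measures how much a given clustering is worth.

The lower bounds use high dimension, high multiplicities and an unknown rotation. They leave room for preconditioners such as Nash's to profit from sparsity, from poorly scaled coordinates, or from there being only a few outlying eigenvalues. We have not shown that Algorithm T is globally optimal when $F$ is known to be convex. Nor have we analyzed rounding errors or the approximation of products by finite differences.
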